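\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\Hk}{\mathcal{H}_k}
\newcommand{\Net}{\mathcal{N}}
\newcommand{\Xs}{\X_{\mathrm{safe}}}
\newcommand{\pis}{\pi_{\mathrm{safe}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\title{\LARGE \bf Safe Learning-based Model Predictive Control with Arbitrarily
Small Margins from Polynomially Many Convex Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

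\begin{abstract}
Model predictive control with Gaussian process models can keep an unknown system
safe while it is being learned. However, existing schemes either keep a safety
margin that no amount of computation removes, or reduce it to $\eps$ with a
number of sampled models that, for Mat\'ern kernels, is exponential in a power
of $1/\eps$. In this paper, we give a scheme that is safe with high probability
and provably accepts plans with margin $\eps$ after solving polynomially many
convex programs in $1/\eps$. To achieve this, we ask for additional slack only
from models in the interior of the confidence set. This excludes no plan whose
nearly active constraints are sensitive to the model. Moreover, we treat all
remaining plans with a number of programs whose logarithm is, up to logarithmic
factors, the information capacity of $1/\eps$ observations. For Mat\'ern
kernels, this is the square root of the metric entropy at accuracy $\eps$.
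Finally, we show that this worst-case exponent is optimal under a standard
complexity hypothesis.
\end{abstract}

\section{Introduction}

A controller that learns its model during operation has to decide which plans it
can execute without risk. Statistical learning theory supplies a confidence set
of dynamics, and a plan is harmless if it satisfies the constraints for every
member of this set. Since the set is infinite-dimensional and trajectories
depend nonlinearly on the dynamics, this condition is replaced by a sufficient
one that is easier to check. The resulting loss matters: plans that perform well
or gather new information tend to run close to the constraints, and they are the
first to be rejected.

In this paper we introduce \textsc{TaperMPC}, a model predictive control (MPC)
scheme that retains the high-probability safety guarantee of Koller et
al.~\cite{Koller}, and that also comes with guarantees on which plans it accepts
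and on the computation needed to accept them.

\paragraph*{Related Work}
The \textsc{SafeMPC} scheme of~\cite{Koller} propagates the confidence intervals
of a Gaussian process (GP) with ellipsoids and always stores a plan that returns
to a safe set. Its main theorem states that the constraints hold at all times
with probability $1-\delta$. Contraction metrics give smaller tubes and
recursive feasibility~\cite{Dubied}, and finite feature expansions make the
scheme cheaper~\cite{Jagdt}. These methods let the model error take a new
worst-case value at every step. For $x_{t+1}=-x_t/2+g(u)$ with a constant input,
this overestimates the range of $x_2$ by a factor of three.

In contrast, sampling-based methods use the same function at every step. The
closest result to ours is due to Prajapat et al.~\cite{Prajapat}, who prove
safety with a tightening of order $\eps$ by drawing GP samples until one is
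uniformly $\eps$-close to the true dynamics. For $d$ inputs, their sample bound
is $\exp(O(\eps^{-d/\nu}))$ for the Mat\'ern-$\nu$ kernel and
$\exp(O(\ln^{d+1}(1/\eps)))$ for the squared exponential kernel. Vignola et
al.~\cite{Vignola} use the same bound in episodic reinforcement learning.

A further line of work proves that safe exploration terminates with a
near-optimal policy~\cite{Sage}. Its analysis takes as given that constraints
can be enforced for all plausible dynamics. We study the cost of such a step.

\paragraph*{Our Contribution}
We strengthen the main theorem of~\cite{Koller} to a two-sided guarantee. The
closed loop is safe, and every plan is accepted whose margin tapers from
$\eps+\tau$ at the center of the confidence set to $\eps$ on its boundary. For
fixed $\tau$, this takes a number of convex programs that is \emph{polynomial}
in $1/\eps$, for every sufficiently smooth kernel. Under a sensitivity
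condition, the taper rejects no additional plan. Without any taper, we need
fewer programs than there are elements in any uniform $\eps$-net of a Mat\'ern
model class, and we prove a matching conditional lower bound.
Table~\ref{tab:rates} summarizes the rates.

The fallback mechanism is that of~\cite{Koller}. We also borrow the quadratic
shift of~\cite{Adjiman} and the use of second-order accurate bounds in branch
and bound~\cite{Du}, residual-based greedy interpolation~\cite{Wenzel}, and the
random sign rounding of~\cite{NRT,BNR}.

\begin{table}[t]
\caption{Logarithm of the number of models or convex programs for accuracy
$\eps$ (Mat\'ern kernel, $\nu>2$). Logarithmic factors are omitted in the two
middle rows.}
\label{tab:rates}
\centering
\begin{tabular}{ll}
\hline
GP samples~\cite{Prajapat,Vignola} & $\eps^{-d/\nu}$\\
Any uniform $\eps$-net, at least & $\eps^{-2d/(2\nu+d)}$\\
This paper, no taper (optimal) & $\eps^{-d/(2\nu+d)}$\\
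This paper, fixed taper & $\ln(1/\eps)$\\
\hline
\end{tabular}
\end{table}

\section{Problem Statement}

Following~\cite{Koller}, we study the system
\begin{equation}\label{eq:system}
x_{t+1}=h(x_t,u_t)+g(x_t,u_t),
\end{equation}
with measured state $x_t\in\R^{n_x}$ and input $u_t\in\R^{n_u}$. The prior model
$h$ is known and twice continuously differentiable, while the error $g$ is
unknown. We write $z=(x,u)\in\R^d$ and view $g$ as a scalar function of $z$ and
the output index $j$. Let $k$ be a positive semidefinite kernel on such pairs,
with reproducing kernel Hilbert space $\Hk$ and features
$\phi(z,j)=k((z,j),\cdot)$.

\begin{assumption}\label{ass:rkhs}
We know a bound $B_g\ge\|g\|_k$. The maps $z\mapsto\phi(z,j)\in\Hk$ are
differentiable with locally Lipschitz derivatives.
\end{assumption}

This asks for more smoothness than~\cite{Koller}, where the kernel is only
continuously differentiable. It covers linear and squared exponential kernels,
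Mat\'ern kernels with $\nu>2$, and their sums.

States and inputs have to remain in bounded polytopes $\X$ and $\U$. To get
started, we need a region in which we already know how to achieve this.

\begin{assumption}\label{ass:safe}
We know a polytope $\Xs\subseteq\X$ and a controller $\pis:\Xs\to\U$ under which
$\Xs$ is invariant for~\eqref{eq:system}.
\end{assumption}

\begin{definition}
The system is \emph{$\delta$-safe} under a controller if
$\Pr[\forall t\ge0:\ x_t\in\X,\ u_t\in\U]\ge1-\delta$.
\end{definition}

Applying $\pis$ forever meets this definition. Our goal is a $\delta$-safe
controller that also rejects as few plans as possible, at a computational cost
that we can bound.

\section{Background}

In this section, we describe the confidence set of a GP model and the quantity
that measures its size.

\subsection{Gaussian Processes}

We learn from scalar observations $g_{j_i}(z_i)+w_i$, where $(z_i,j_i)$ may
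depend on the past and the measurement noise $w_i$ is conditionally
$\lambda$-sub-Gaussian. After $n$ observations, let $K_n$ be the kernel matrix,
$\mu_n$ the GP posterior mean for noise variance $\lambda^2$, and
$V_n=I+\lambda^{-2}\sum_{i\le n}\phi(z_i,j_i)\otimes\phi(z_i,j_i)$.

\begin{lemma}\label{lem:conf}
\cite[Thm.~3.11]{Abbasi}: Let $\beta_0=B_g$ and, for $n\ge1$,
\[
\beta_n=B_g+\sqrt{\ln\det(I+\lambda^{-2}K_n)+2\ln(1/\delta)}.
\]
With probability at least $1-\delta$, we have
$\|V_n^{1/2}(g-\mu_n)\|_k\le\beta_n$ for all $n\ge0$.
\end{lemma}

From now on, $\|\cdot\|$ is the norm of $\Hk$ and $\B$ is its closed unit ball.
The confidence set consists of the models
\[
g^\theta=\mu_n+\beta_nV_n^{-1/2}\theta,\qquad\theta\in\B .
\]
At a single point, their values fill the usual interval
$\mu_{n,j}(z)\pm\beta_n\sigma_{n,j}(z)$, where $\sigma_{n,j}$ is the posterior
standard deviation. To allow for states that evolve on different time scales, we
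fix weights $\omega_j>0$, for example $\omega_j=1$, and write
\[
g^\theta_j(z)=\mu_{n,j}(z)+\omega_j\ip{\theta}{\psi(z,j)},
\]
with $\psi(z,j)=\beta_nV_n^{-1/2}\phi(z,j)/\omega_j$.

\subsection{Information Capacity}

Fix a compact box $\Z\subset\R^d$. Let $\Psi$ be the compact set of all
$\psi(z,j)$ with $z\in\Z$, and define
\[
\rho=\max_{\psi\in\Psi}\|\psi\|,\qquad
|\theta|_\Z=\max_{\psi\in\Psi}|\ip{\theta}{\psi}|\le\rho\|\theta\|.
\]
The \emph{capacity} of the confidence set at level $s>0$ is
\begin{equation}\label{eq:capacity}
\Gamma(s)=\sup\ \frac12\ln\det\Big(I+\frac sM\sum_{i=1}^M\psi_i\otimes\psi_i\Big),
\end{equation}
where the supremum is over $M\ge1$ and $\psi_1,\dots,\psi_M\in\Psi$. It is
nondecreasing, and concavity of the logarithm gives $\Gamma(s)\le s\rho^2/2$ and
$\Gamma(cs)\le c\,\Gamma(s)$ for $c\ge1$.

This is a continuous version of the information capacity
$\gamma_M=\max\frac12\ln\det(I+\sum_{i\le M}\psi_i\otimes\psi_i)$
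of~\cite{Srinivas}. Indeed, $\gamma_M\le\Gamma(M)\le3\gamma_M$ if $\rho\le1$.
For the second inequality, let $W_0=I$ and $W_i=W_{i-1}+\psi_i\otimes\psi_i$,
where $\psi_i$ maximizes $\ip{\psi}{W_{i-1}^{-1}\psi}$. These maxima are
nonincreasing and sum to at most $2\ln\det W_M\le4\gamma_M$. Hence any average
$\Sigma$ of operators $\psi\otimes\psi$ satisfies
\[
\ln\det(I+M\Sigma)\le\ln\det W_M+M\tr(W_M^{-1}\Sigma)\le6\gamma_M .
\]

For Mat\'ern kernels, $\gamma_M$ has order $M^{d/(2\nu+d)}$ up to logarithmic
factors~\cite{Vakili,Iwazaki,Janz}. Since $V_n\succeq I$, upper bounds for the
prior features $\phi$ apply to $\Gamma$ after multiplying $s$ by
$\beta_n^2/\min_j\omega_j^2$.

\section{Safe Model Predictive Control}

In this section, we first approximate trajectories as functions of the model. We
then turn these approximations into two tests for the constraints and use the
tests in an MPC scheme.

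\subsection{Multi-step Ahead Predictions}

A \emph{plan} is a sequence of affine feedback laws $\pi_0,\dots,\pi_{T-1}$.
Starting from the current state, the model $\theta\in\B$ predicts the trajectory
\[
x^\theta_{t+1}=f^\theta_t(x^\theta_t),\qquad
f^\theta_t(x)=(h+g^\theta)(x,\pi_t(x)).
\]
We use the maximum norm $|\cdot|$ for states and
$|v|_\omega=\max_j|v_j|/\omega_j$ for one-step errors. For matrices,
$|A|_\omega=\max_{|x|\le1}|Ax|_\omega$. The norm of a sequence is the largest
norm of its terms.

For each $t<T$, let $X_t$ be a compact convex set that contains all points
within distance one of $\{x_t^\theta:\theta\in\B\}$. We choose $\Z$ to contain
$(x,\pi_t(x))$ for all $x\in X_t$. In place of the Lipschitz constants used
in~\cite{Koller,Prajapat}, our tests take two bounds as input.
\begin{itemize}
\item A \emph{curvature} $L\ge\max\{1,2\rho\}$ such that
$|Df^\theta_t(x)-Df^\theta_t(x')|_\omega\le L|x-x'|$ for $\theta\in\B$ and
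$x,x'\in X_t$.
\item A \emph{gain} $\Lambda\ge1$ such that the solution of
\begin{equation}\label{eq:gain}
\xi_{t+1}=J_t\xi_t+v_t,\qquad\xi_0=0,
\end{equation}
satisfies $|\xi|\le\Lambda|v|_\omega$ for all choices
$J_t\in\{Df_t^\theta(x):\theta\in\B,\ x\in X_t\}$.
\end{itemize}
Such sets and bounds exist for every plan by Assumption~\ref{ass:rkhs}. Since
$\xi$ is affine in each $J_t$, the gain bound extends to averages of Jacobians.
Constants in $O(\cdot)$ depend only on $d$, $L$, $\Lambda$, the diameter of
$\Z$, and the Lipschitz constant of $\psi$ on $\Z$.

\paragraph{Predictions near a reference model}
Fix a time $t_0\le T$ and a vector $c$ with $\|c\|_1=1$, and let
\[
F(\theta)=c^{\mathrm T}x^\theta_{t_0}.
\]
Given a reference $y\in\B$, put $\Delta=\theta-y$ and $A_t=Df^y_t(x^y_t)$. Let
$v_t$ and $E_t$ be the value and the Jacobian of $f_t^\theta-f_t^y$ at $x_t^y$.
Both are linear in $\Delta$. Write $G$ for the map $v\mapsto\xi$
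in~\eqref{eq:gain} with $J_t=A_t$, and $E$ for termwise multiplication by $E_t$.
We define a linear and a quadratic form,
\[
\ell_y(\Delta)=c^{\mathrm T}(Gv)_{t_0},\qquad
q_y(\Delta)=c^{\mathrm T}(GEGv)_{t_0}.
\]
They depend on $\Delta$ only through $Tn_x(n_x+1)$ inner products with features
and their derivatives along the trajectory of $y$. The next lemma shows that
they are accurate whenever the two models have similar values, even if they are
far apart in $\Hk$.

\begin{lemma}\label{lem:expand}
Let $\kappa=5n_x^2\Lambda^3L$, $\theta,y\in\B$ and $b=|\Delta|_\Z$. Then
$|F(\theta)-F(y)|\le\Lambda b$, and
\begin{align}
|F(\theta)-F(y)-\ell_y(\Delta)-q_y(\Delta)|&\le\kappa b^2,\label{eq:second}\\
|q_y(\Delta)|&\le\kappa\|\Delta\|^{1/2}b^{3/2}.\label{eq:cross}
\end{align}
\end{lemma}

\begin{proof}
We first bound $E$. We may assume $b>0$, as otherwise the two models agree on
$\Z$. For $\hat\Delta=\Delta/\|\Delta\|$ we have
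$f^\theta_t-f^y_t=\frac12\|\Delta\|(f_t^{\hat\Delta}-f_t^{-\hat\Delta})$, so the
Jacobian of this map is $L\|\Delta\|$-Lipschitz. Its $j$th component, divided by
$\omega_j$, is at most $b$ in absolute value on $X_t$. A central difference with
step $s\le1$ therefore bounds each partial derivative of that scaled component
at $x^y_t$ by $b/s+L\|\Delta\|s/2$. As in Landau's inequality, we take
$s^2=2b/(L\|\Delta\|)\le2\rho/L\le1$ and obtain
\begin{equation}\label{eq:landau}
|E|_\omega\le n_x\sqrt{2L\|\Delta\|b}.
\end{equation}
Since $|v|_\omega\le b$, we get $|q_y(\Delta)|\le\Lambda^2|E|_\omega b$, which
gives~\eqref{eq:cross}.

The deviation $e_t=x_t^\theta-x_t^y$ obeys
\[
e_{t+1}=f_t^\theta(x^y_t+e_t)-f_t^\theta(x^y_t)+v_t .
\]
This is~\eqref{eq:gain} with averaged Jacobians, so $|e|\le\Lambda b$, which is
the first claim. Let $\tilde e$ solve~\eqref{eq:gain} with
$J_t=Df_t^\theta(x_t^y)=A_t+E_t$. Then $|\tilde e|\le\Lambda b$. The difference
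$e-\tilde e$ solves the same recursion, driven by Taylor remainders of size at
most $L|e|^2/2$. Thus $|e-\tilde e|\le\Lambda^3Lb^2/2$. Finally,
$\tilde e=Gv+GE\tilde e$, and substituting this identity into itself gives
\[
\tilde e=Gv+GEGv+GEGE\tilde e .
\]
By~\eqref{eq:landau} and $\|\Delta\|\le2$, the last term has norm at most
$\Lambda^3|E|_\omega^2b\le4n_x^2\Lambda^3Lb^2$. Adding the two errors
proves~\eqref{eq:second}.
\end{proof}

Since $b\le\rho\|\Delta\|$, the form $\ell_y$ is the derivative of $F$ at $y$.
Moreover, weak convergence in $\B$ implies convergence in $|\cdot|_\Z$, because
$\Psi$ is compact. Hence $F$ is weakly continuous on $\B$.

\paragraph{Choosing the reference models}
For $a\in(0,1]$, a regular grid on $\Z$ gives $m=m(a)=O(a^{-d})$ features
$\psi_1,\dots,\psi_m$ such that every element of $\Psi$ is within distance $a$
of one of them. Consequently,
\begin{equation}\label{eq:grid}
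|\Delta|_\Z\le\max_{i\le m}|\ip{\Delta}{\psi_i}|+a\|\Delta\|.
\end{equation}
For a sequence of $M\ge0$ linearly independent grid features, let $s_l$ be the
distance of the $l$th one from the span of its predecessors. We call the
sequence \emph{admissible} if $\sum_ls_l^{-2}\le4/a^2$. Let $\Net_a$ consist of
the vectors in $\B$ that lie in the span of an admissible sequence and whose
coordinates in its Gram--Schmidt basis are integer multiples of $a^2/(4\rho^2)$.
Prefixes of admissible sequences are admissible, so a tree search lists
$\Net_a$.

\begin{lemma}\label{lem:net}
For every $\theta\in\B$ there is $y\in\Net_a$ with
$|\ip{\theta-y}{\psi_i}|\le a$ for all $i\le m$. Moreover,
\[
\ln|\Net_a|\le3\,\Gamma(4/a^2)\ln\big(1+m(1+8\rho^2/a^2)\big),
\]
and $\Net_a=\{0\}$ if $a>2\rho$.
\end{lemma}

\begin{proof}
Consider an admissible sequence of length $M\ge1$ with Gram matrix $K$, and let
$s=4/a^2$. Since $s_l\le\rho$, we have $M\le s\rho^2$, which proves the last
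claim. The inequality between geometric and harmonic means gives
$(\det K)^{1/M}=(\prod_ls_l^2)^{1/M}\ge M/s$. By Minkowski's determinant
inequality,
\[
\det(I+\tfrac sMK)^{1/M}\ge1+\tfrac sM(\det K)^{1/M}\ge2 .
\]
Hence $M\le2\Gamma(s)/\ln2\le3\Gamma(s)$. Each of these positions is either
unused or holds one of $m$ features and one of at most $1+8\rho^2/a^2$
coordinates. This proves the count.

Given $\theta$, start from the empty sequence and let $P$ be the orthogonal
projection onto the current span. While some grid feature has
$|\ip{\theta-P\theta}{\psi_i}|>a/2$, append it. The coordinate of $\theta$ along
the new basis vector then exceeds $a/(2s_l)$ in absolute value. By Bessel's
inequality the sequence stays admissible, so the process stops. Round the
coordinates of $P\theta$ towards zero to obtain $y\in\Net_a$. Then
$\|y-P\theta\|\le\sqrt M\,a^2/(4\rho^2)\le a/(2\rho)$, which changes each inner
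product with a feature by at most $a/2$.
\end{proof}

\subsection{Safety Constraints}

A plan has to satisfy $x_t\in\X$ and $\pi_t(x_t)\in\U$ for $t<T$, as well as
$x_T\in\Xs$. These are finitely many linear inequalities in the states. Those at
time zero and those that do not involve the state are checked directly. We
normalize each of the others to the form $F(\theta)\le c_0$, with $F$ as above.

\begin{definition}\label{def:taper}
A plan is \emph{$(\eps,\tau)$-robust} if it passes the direct checks and each
remaining constraint satisfies
\[
\Phi(\theta):=F(\theta)+\tau(1-\|\theta\|^2)\le c_0-\eps
\quad\forall\theta\in\B .
\]
It is \emph{$\eps$-robust} if it is $(\eps,0)$-robust.
\end{definition}

The $0$-robust plans are exactly those that are safe for the whole confidence
set. The taper $\tau$ has no effect on the boundary of that set. Note that
$\Phi$ is weakly upper semicontinuous and thus attains its maximum $\Phi^*$ on
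$\B$.

\begin{lemma}\label{lem:free}
Let $\tau>0$. An $\eps$-robust plan is $(\eps,\tau)$-robust if each constraint
satisfies, for all $\theta\in\B$,
\begin{equation}\label{eq:sens}
F(\theta)>c_0-\eps-\tau\ \Longrightarrow\ \|\ell_\theta\|\ge2\tau .
\end{equation}
\end{lemma}

\begin{proof}
Let $\theta^*$ maximize $\Phi$. If $\|\theta^*\|=1$, then
$\Phi^*=F(\theta^*)\le c_0-\eps$. Otherwise, stationarity gives
$\|\ell_{\theta^*}\|=2\tau\|\theta^*\|<2\tau$. Then
$F(\theta^*)\le c_0-\eps-\tau$ by~\eqref{eq:sens}, and again
$\Phi^*\le c_0-\eps$.
\end{proof}

The norm $\|\ell_\theta\|$ is $\beta_n$ times the posterior standard deviation
of the constraint, linearized along the trajectory of $\theta$.
Condition~\eqref{eq:sens} thus says that a nearly active constraint is uncertain
to first order. For example, suppose that the closed-loop Jacobians are
entrywise nonnegative, that the entries of $c$ share a sign, and that some unit
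vector $\Delta$ has $\ip{\Delta}{\psi}\ge\eta>0$ on $\Psi$. Then
$|\ell_\theta(\Delta)|\ge\eta\min_j\omega_j$, so~\eqref{eq:sens} holds with a
$\tau$ that depends on neither $\eps$ nor $T$.

\paragraph{Constraints with a taper}
Let $0<\eps\le\tau\le1$ and $a=(\tau/(256\kappa))^{2/3}$. The set $\Net_a$ does
not depend on $\eps$, and we reuse it on ever smaller scales. We build a tree
whose nodes are pairs $(\theta_0,R)$, with root $(0,1)$. At a node, each
$y'\in\Net_a$ defines the closed convex cell
\begin{multline*}
C=\{\theta\in\B:\ \|\theta-\theta_0\|\le R,\\
|\ip{\theta-\theta_0-Ry'}{\psi_i}|\le aR\ \ \forall i\le m\}.
\end{multline*}
For each nonempty cell, we take its point $y$ of least norm and compute the
maximizer $\theta_1$ over $C$ of the concave function
\[
\hat\Phi(\theta)=F(y)+\ell_y(\theta-y)+\tau(1-\|\theta\|^2).
\]
We add $(\theta_1,R/2)$ as a child. Both programs have at most $m+2$ variables,
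since we can project onto the span of $\theta_0$, the grid features and the
representer of $\ell_y$. We stop at depth $H=1+\lfloor\log_4(\tau/\eps)\rfloor$.
The constraint \emph{passes} if $\Phi(\theta_0)\le c_0-\eps$ at every node.

\begin{lemma}\label{lem:tree}
The constraint passes if $\Phi^*\le c_0-\eps$. If it passes, then $F\le c_0$ on
$\B$. The test solves at most $(2|\Net_a|)^H$ convex programs.
\end{lemma}

\begin{proof}
The first claim holds because all nodes lie in $\B$. The number of programs is
at most $2H|\Net_a|^H\le(2|\Net_a|)^H$.

For the second claim, let $\theta^*$ maximize $\Phi$ and consider a node with
$\|\theta^*-\theta_0\|\le R$. The root is such a node. By Lemma~\ref{lem:net},
applied to $(\theta^*-\theta_0)/R$, one of its cells $C$ contains $\theta^*$.
Every $\theta\in C$ has $\|\theta-y\|\le2R$ and, by~\eqref{eq:grid},
$|\theta-y|_\Z\le4aR$. Lemma~\ref{lem:expand} gives, on $C$,
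\[
|\Phi-\hat\Phi|\le\kappa R^2(16a^2+8\sqrt2\,a^{3/2})\le\tau R^2/8 .
\]
Since $\theta_1$ maximizes the strongly concave function $\hat\Phi$ on $C$,
\begin{align*}
\tau\|\theta^*-\theta_1\|^2&\le\hat\Phi(\theta_1)-\hat\Phi(\theta^*)\\
&\le\Phi(\theta_1)-\Phi^*+\tau R^2/4 .
\end{align*}
This yields both $\|\theta^*-\theta_1\|\le R/2$ and
$\Phi(\theta_1)\ge\Phi^*-\tau R^2/4$. By induction, some node at depth $H$ has
value at least $\Phi^*-\tau4^{-H}\ge\Phi^*-\eps$. If the constraint passes, we
conclude that $F\le\Phi^*\le c_0$ on $\B$.
\end{proof}

\paragraph{Constraints without a taper}
For $\tau=0$, we keep the indefinite term $q_y$ and use a semidefinite
relaxation. Let $a\le1$ be the largest power of two with
\begin{equation}\label{eq:a}
\kappa a^2\big(17+8\ln(2m(a))\big)\le\eps .
\end{equation}
For $y\in\Net_a$, let $P_y(\theta)=F(y)+\ell_y(\theta-y)+q_y(\theta-y)$. We work
in orthonormal coordinates of the space spanned by $y$, the grid features, and
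the vectors through which $\ell_y$ and $q_y$ depend on their argument.
Projecting $\theta$ onto this space changes neither $P_y(\theta)$ nor any
$\ip{\theta}{\psi_i}$. Given a matrix
\[
W=\begin{bmatrix}1&\bar\theta^{\mathrm T}\\ \bar\theta&\Theta\end{bmatrix}
\succeq0
\]
and a quadratic polynomial $P$, let $W[P]$ be the number obtained by replacing
$\theta$ with $\bar\theta$ and $\theta\theta^{\mathrm T}$ with $\Theta$. We
solve
\begin{equation}\label{eq:sdp}
\begin{aligned}
U_y=\max_W\ &W[P_y]\\
\text{s.t. }\ &\tr\Theta\le1,\quad
W[\ip{\theta-y}{\psi_i}^2]\le a^2\ \ \forall i\le m .
\end{aligned}
\end{equation}
The constraint \emph{passes} if $U_y+9\kappa a^2\le c_0$ for all $y\in\Net_a$.

\begin{lemma}\label{lem:sdp}
The constraint passes if $F\le c_0-\eps$ on $\B$. If it passes, then $F\le c_0$
on $\B$.
\end{lemma}

\begin{proof}
Given $\theta\in\B$, choose $y$ as in Lemma~\ref{lem:net}. The rank-one matrix
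formed from the projection of $\theta$ is feasible in~\eqref{eq:sdp}, and
$|\theta-y|_\Z\le3a$ by~\eqref{eq:grid}. Thus~\eqref{eq:second} gives
$F(\theta)\le U_y+9\kappa a^2$, which proves the second claim.

For the first claim, we realize a feasible $W$ as the moments of a random model,
using the rounding of~\cite{NRT,BNR}. Let $S=\mathrm{diag}(-1,I)$ and choose an
orthogonal $O$ such that $O^{\mathrm T}W^{1/2}SW^{1/2}O$ is diagonal. Let
$\zeta=(\zeta_0,\zeta')$ be $W^{1/2}O$ times a vector of independent uniform
signs. Then $\E\zeta\zeta^{\mathrm T}=W$, and every outcome satisfies
\[
\|\zeta'\|^2-\zeta_0^2=\tr(SW)=\tr\Theta-1\le0 .
\]
In particular, $\zeta=0$ whenever $\zeta_0=0$. As $\E\zeta_0^2=1$, weighting the
outcomes by $\zeta_0^2$ defines a probability measure, with expectation
$\tilde\E$. Under it, $\theta=\zeta'/\zeta_0$ lies in $\B$, and
$\tilde\E P(\theta)=W[P]$ for all quadratic $P$.

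Each $Y_i=\ip{\zeta'-\zeta_0y}{\psi_i}$ is a weighted sum of independent signs
with variance at most $a^2$. It is therefore $a$-sub-Gaussian, and
$\E\exp(Y_i^2/(4a^2))\le\sqrt2$. Jensen's inequality gives
\[
\tilde\E\max_i\ip{\theta-y}{\psi_i}^2=\E\max_iY_i^2\le4a^2\ln(2m).
\]
With~\eqref{eq:grid}, we get $\tilde\E|\theta-y|_\Z^2\le8a^2(1+\ln(2m))$.
Because~\eqref{eq:second} holds on all of $\B$, we may average it:
\[
W[P_y]\le\tilde\E F(\theta)+8\kappa a^2(1+\ln(2m)).
\]
If $F\le c_0-\eps$ on $\B$, then~\eqref{eq:a} gives $U_y+9\kappa a^2\le c_0$.
\end{proof}

\subsection{The TaperMPC Algorithm}

We call a plan \emph{certified} if it passes the direct checks and every other
constraint passes the test for the chosen $\tau$, using the current state and
data. For any objective $\mathcal J_t$, the MPC problem is
\begin{equation}\label{eq:mpc}
\underset{\Pi=(\pi_0,\dots,\pi_{T-1})}{\text{minimize}}\ \mathcal J_t(\Pi)
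\quad\text{subject to $\Pi$ certified.}
\end{equation}
When no certified plan is found, we continue with the stored one, as
in~\cite{Koller}. This gives Algorithm~\ref{alg:mpc} and our main result.

\begin{algorithm}[t]
\caption{\textsc{TaperMPC}}
\label{alg:mpc}
\begin{algorithmic}[1]
\State $\Pi\gets(\pis,\dots,\pis)$, of length $T$
\For{$t=0,1,\dots$}
\State search for a solution of~\eqref{eq:mpc} from $x_t$
\If{a certified plan is found} store it as $\Pi$
\EndIf
\State apply the first law of $\Pi$ to~\eqref{eq:system}
\State remove that law from $\Pi$ and append $\pis$
\State update the GP with any new observations
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:rkhs} and~\ref{ass:safe} hold, and let $x_0\in\Xs$,
$\delta,\eps\in(0,1]$ and $\tau\in\{0\}\cup[\eps,1]$.
\begin{enumerate}
\item The system is $\delta$-safe under Algorithm~\ref{alg:mpc}.
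\item At every time step, every $(\eps,\tau)$-robust plan is feasible
in~\eqref{eq:mpc}. For $\tau=0$, these are all $\eps$-robust plans. For
$\tau>0$, they include all $\eps$-robust plans that satisfy~\eqref{eq:sens}.
\item For $\tau>0$, testing a constraint takes at most
\[
(4\tau/\eps)^{p},\qquad p=O\big(1+\Gamma(\tau^{-4/3})\ln(2/\tau)\big),
\]
convex programs. For $\tau=0$, it takes at most
\[
\exp\big(O(\Gamma(1/\eps)\ln^2(2/\eps))\big)
\]
convex programs. Each has size polynomial in $T$ and $1/\eps$.
\end{enumerate}
\end{theorem}

\begin{proof}
We work on the event of Lemma~\ref{lem:conf}, on which $g$ belongs to every
confidence set. We claim that, whenever an input is applied, executing all of
$\Pi$ on the true system would respect the constraints and end in $\Xs$. The
initial sequence has this property by Assumption~\ref{ass:safe}. A newly
certified plan has it because it is $0$-robust, by Lemma~\ref{lem:tree} or
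Lemma~\ref{lem:sdp}. After one step, the remaining laws still lead to $\Xs$,
where $\pis$ is admissible and keeps the state. The claim follows by induction
and proves the first statement.

The second statement combines Lemmas~\ref{lem:free}, \ref{lem:tree}
and~\ref{lem:sdp}.

For the third, Lemma~\ref{lem:net} gives
$\ln|\Net_a|=O(\Gamma(a^{-2})\ln(2/a))$. If $\tau>0$, then
$a^{-2}=O(\tau^{-4/3})$ and $4^H\le4\tau/\eps$, so Lemma~\ref{lem:tree} gives
the bound with $p=\log_4(2|\Net_a|)$. If $\tau=0$, we solve $|\Net_a|$ programs,
and~\eqref{eq:a} gives $a^{-2}=O(\ln(2/\eps)/\eps)$. In both cases we conclude
with $\Gamma(cs)\le c\,\Gamma(s)$.
\end{proof}

\subsection{Discussion}

The degree $p$ is independent of $\eps$. It depends on the horizon only through
$L$, $\Lambda$ and $\Z$. The gain stays bounded for uniformly contracting closed
loops, but it can grow exponentially in $T$ for unstable ones, as do the
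Lipschitz tubes of~\cite{Prajapat}. If the model is accurate enough on $\Z$ that
$256\kappa(2\rho)^{3/2}<\tau$, then $\Net_a=\{0\}$ and the tree is a single path
with $O(\ln(2/\eps))$ programs. If the model error depends only on the input and
the plan is open loop, then $q_y=0$. The proof of Lemma~\ref{lem:tree} then
works with $a^2=\tau/(256\kappa)$, which replaces $\Gamma(\tau^{-4/3})$ by
$\Gamma(1/\tau)$.

Theorem~\ref{thm:main} counts exactly solved convex programs for a given plan.
The search over plans remains nonconvex, and safety does not depend on solving
it to optimality. Like~\cite{Koller}, and unlike~\cite{Prajapat,Dubied}, we do
not treat process noise or stability. The constants are not optimized, and we
make no claim about real-time performance.

\section{Lower Bounds}

In this section, we show that uniform nets cannot attain our rates and that the
rate without a taper is optimal. We consider a scalar kernel $k_0$ on a box
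$\U_0$, with $B_g=1$, unit weight and no data.

\subsection{Uniform Nets}

We use restricted invertibility~\cite[Thm.~2]{Spielman} in the following form. A
nonzero matrix $A$ with $M$ columns has at least
$\lfloor\|A\|_F^2/(4\|A\|_2^2)\rfloor$ columns whose Gram matrix has all
eigenvalues at least $\|A\|_F^2/(4M)$.

\begin{lemma}\label{lem:shatter}
For every $s>0$ there are
\[
N(s)=\left\lfloor\frac{\Gamma(s)}{4(1+\ln(1+s\rho^2))}\right\rfloor
\]
points of $\U_0$ on which functions in $\B$ realize every pattern of values
$\pm s^{-1/2}$.
\end{lemma}

\begin{proof}
Choose $\Sigma=\frac1M\sum_i\psi_i\otimes\psi_i$ with
$\ln\det(I+s\Sigma)\ge\Gamma(s)$, and let $D=\tr(s\Sigma(I+s\Sigma)^{-1})$. The
eigenvalues $x$ of $s\Sigma$ are at most $s\rho^2$ and satisfy
$\ln(1+x)\le\frac x{1+x}(1+\ln(1+x))$. Hence $D\ge4N(s)$.

The matrix $A$ with columns $(I+s\Sigma)^{-1/2}\psi_i$ has $\|A\|_F^2=MD/s$ and
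$\|A\|_2^2\le M/s$. It therefore has $N(s)$ columns with Gram matrix at least
$(N(s)/s)I$. The Gram matrix $K$ of the corresponding $\psi_i$ is no smaller.
For $v\in\{\pm s^{-1/2}\}^{N(s)}$, the minimum-norm interpolant has squared norm
$v^{\mathrm T}K^{-1}v\le1$.
\end{proof}

For $s=1/(4\eps^2)$, no function is uniformly within $\eps$ of two of these
patterns. A family that approximates every model to accuracy $\eps$ thus has at
least $2^{N(1/(4\eps^2))}$ members, however it is chosen. This is the second row
of Table~\ref{tab:rates}.

\subsection{Arbitrary Tests}

We use the non-uniform version of the Gap Exponential Time Hypothesis
(Gap-ETH,~\cite{Dinur,Manurangsi}). It asserts that there are
$\vartheta\in(0,1)$ and $C_0$ for which no algorithm with running time and
advice of size $2^{o(N)}$ solves the following problem. Given a 3-CNF formula
with $N$ variables and at most $C_0N$ clauses, decide whether it is satisfiable
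or every assignment violates at least a fraction $\vartheta$ of its clauses.

\begin{theorem}\label{thm:lower}
Assume non-uniform Gap-ETH. Let $k_0$ be as smooth as in
Assumption~\ref{ass:rkhs}, computable in polynomial time together with its
derivatives, and such that $\Gamma(s)/\ln^2s\to\infty$. There is a family of
systems and plans with five states, capacity $\Gamma$, and uniformly bounded
$L$, $\Lambda$ and $\Z$, with the following property. No test that accepts all
$\eps$-robust plans and only $0$-robust plans runs on this family in time
\[
\mathrm{poly}(T/\eps)\cdot\exp\big(o(\Gamma(1/\eps)/\ln(1/\eps))\big).
\]
\end{theorem}

\begin{proof}
Take a formula with a large number $N_0$ of variables and $M\le C_0N_0$ clauses
of three literals each. Let $r\le1$ be the largest power of two with
$N(r^{-2})\ge N_0$, and let $\eps=\vartheta r^2/2$. Since
$\Gamma(4s)\le4\Gamma(s)$, we have $N(r^{-2})<4N_0$. It follows that
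$\Gamma(1/\eps)/\ln(1/\eps)=O(N_0)$ and, by the growth condition,
$\ln(1/\eps)=o(N_0)$.

Assign to each variable one of the points from Lemma~\ref{lem:shatter}.
Functions in $\B$ are uniformly Lipschitz, so we can round the points to
$O(\ln(1/r))$ bits and still realize every sign pattern with values of magnitude
at least $r/2$. The points depend only on $N_0$ and serve as advice.

\emph{The system.} Fix a piecewise polynomial $C^2$ function $\chi:\R\to[0,1]$
that equals one on $(-\infty,0]$ and zero on $[1/2,\infty)$. With inputs
$(u,v,w)\in\U_0\times[-1,1]\times[0,1]$, let
\begin{gather*}
x^{(1)}_+=g(u),\quad x^{(2)}_+=vx^{(1)},\\
x^{(3)}_+=x^{(2)},\quad x^{(4)}_+=x^{(3)},\\
x^{(5)}_+=x^{(5)}+\frac{wr^2}{M}\Big(1-\prod_{j=2}^4\chi(x^{(j)}/r)\Big).
\end{gather*}
The first output has kernel $k_0$ and the others have kernel zero. We set
\[
\X=\Xs=[-\rho-1,\rho+1]^4\times[-1,(1-\vartheta/2)r^2].
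\]
Any constant input with $v=w=0$ satisfies Assumption~\ref{ass:safe}.

\emph{The plan.} Start at the origin, let $T=3M+2$, and number the literals
$0,\dots,3M-1$ clause by clause. Let $u_i$ be the point of the variable in
literal $i$, and let $v_{i+1}=\pm1$ be the sign of that literal. At time $3l+1$,
the states $x^{(2)},x^{(3)},x^{(4)}$ then hold the signed values of $g$ for the
literals of clause $l\in\{1,\dots,M\}$. Set $w_t=1$ at these times and $w_t=0$
otherwise. The remaining inputs are arbitrary admissible values.

\emph{The constants.} Use the weights $\omega=(1,1,1,1,1/M)$. Under the plan,
only the last equation is nonlinear in the state. After division by $\omega_5$,
its nonlinear term has first derivatives $O(r)$ and second derivatives $O(1)$.
Hence $L=O(1)$. For driving terms of weighted norm at most one
in~\eqref{eq:gain}, the first four components of $\xi$ are bounded by four and
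the last changes by $O(1/M)$ per step. Hence $\Lambda=O(1)$. All trajectories
stay in a fixed box.

\emph{The reduction.} If the formula is satisfiable, some $g\in\B$ gives every
true literal a signed value of at least $r/2$. Each clause then adds $r^2/M$ to
the last state, so $x^{(5)}_T=r^2$ and the plan is not $0$-robust.

Suppose instead that every assignment violates at least $\vartheta M$ clauses.
Given $g\in\B$, call a variable true if $g$ is positive at its point. In a
violated clause all three signed values are nonpositive, so the clause adds
nothing. Hence $0\le x^{(5)}_t\le(1-\vartheta)r^2$ for all $t$. The other states
are bounded by $\rho$, and the plan is $\eps$-robust.

A test with the stated running time would distinguish the two cases in time
$2^{o(N_0)}$, contrary to the hypothesis.
\end{proof}

The exponent for $\tau=0$ in Theorem~\ref{thm:main} is therefore optimal up to
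logarithmic factors for each such kernel, among bounds that hold for all
horizons. Since $\eps$-robust plans are $(\eps/2,\eps/2)$-robust, the theorem
also rules out tapered tests with running time $(T/\eps)^{p}$ and
$p=o(\Gamma(1/\tau)/\ln^2(1/\tau))$. For state-dependent model errors, we leave
open the gap between $\Gamma(1/\tau)$ and $\Gamma(\tau^{-4/3})$ in the degree.

\section{Conclusion}

We presented \textsc{TaperMPC}, a learning-based MPC scheme that is safe with
high probability and accepts every plan with a prescribed margin over the
confidence set. When the margin tapers towards the boundary of that set, a
polynomial number of convex programs makes it arbitrarily small there. Without a
taper, the information capacity at $1/\eps$ observations determines the
worst-case cost, up to logarithmic factors in the exponent and subject to
Gap-ETH.

\end{document}
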